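\documentclass{article}
\usepackage{geometry,amsmath,amssymb,amsthm,mathrsfs}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem*{assD}{Assumption D}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\sF}{\mathscr F}
\newcommand{\cM}{\mathcal M}
\newcommand{\cX}{\mathcal X}
\newcommand{\cN}{\mathcal N}
\newcommand{\cU}{\mathcal U}
\newcommand{\cH}{\mathcal H}
\newcommand{\e}{\varepsilon}
\newcommand{\bu}{\mathbf u}
\newcommand{\bv}{\mathbf v}
\newcommand{\bx}{\mathbf x}
\newcommand{\by}{\mathbf y}
\newcommand{\bz}{\mathbf z}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\allowdisplaybreaks

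\begin{document}
\title{\Large\bf A global stochastic maximum principle for stable fully coupled
forward-backward systems with delay and anticipation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract.}
We consider fully coupled forward-backward stochastic control systems whose coefficients
depend on the past and the conditionally expected future of $(x,y,z)$ through arbitrary finite
measures, and on finitely many delayed values of the control. The diffusion is controlled and the
control domain is arbitrary. A spike in the control then returns through $z$ at other times. We
describe this by a nonlocal \emph{echo equation}, in which only the atoms of the measure acting on
$z$ transmit the spike. Each solution with a finite fourth moment gives an exact first-order
expansion of the cost, and hence a maximum principle in integral form. We assume $C^2$
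coefficients with bounded derivatives, solvability and stability in $L^2$ and $L^4$, and either
that the diffusion is affine in its $z$-arguments or that the supremum of the adjoint process $q$
is in $L^4$. Weak coupling implies the solvability and stability conditions, as well as unique
solvability of the echo equation. For the decoupled system of F.~Li (2026), the assumptions of
that paper suffice. There the bound $\|f_{zz}\|_\infty$ disappears from the Hamiltonian, and the
new condition rejects controls that the earlier one accepts.

\medskip
\noindent{\bf Key words:} fully coupled forward-backward systems; delay; anticipation;
nonconvex control domain; global stochastic maximum principle.

\medskip
\noindent{\bf AMS subject classifications.} 93E20, 60H10, 34K50, 49K45.

\section{Introduction}

Fix $T>0$ and a $d$-dimensional Brownian motion $W$ on a complete probability space
$(\Omega,\sF,\mathbb P)$. Its augmented filtration is $(\sF_t)$, and $\E_t=\E[\,\cdot\,|\sF_t]$.
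Let $\mu_1,\mu_2,\mu_3$ be finite matrix-valued signed measures on $\R$, and let $\nu$ be such a
measure on $[0,T]$. For processes extended by zero outside $[0,T]$, put
\[
D_i\phi(t)=\E_t\int_\R\mu_i(d\theta)\phi(t+\theta),\qquad \cN x=\int_{[0,T]}\nu(dt)x(t).
\]
For $\Theta=(x,y,z)$ with values in $\R^n\times\R^m\times\R^{m\times d}$, write
$D\Theta=(D_1x,D_2y,D_3z)=(\bx,\by,\bz)$. Given $\delta_1,\dots,\delta_l\ge0$, write
$\bu(t)=(u(t-\delta_1),\dots,u(t-\delta_l))$. The control system is
\begin{equation}\label{sys}
\left\{\begin{aligned}
dx(t)&=b(t,D\Theta(t),\bu(t))\,dt+\sigma(t,D\Theta(t),\bu(t))\,dW(t),\\
dy(t)&=-f(t,D\Theta(t),\bu(t))\,dt+z(t)\,dW(t),\\
x(0)&=x_0,\qquad y(T)=h(\cN x).
\end{aligned}\right.
\end{equation}
The coefficients may be random, so prescribed values of $\Theta$ outside $[0,T]$ can be absorbed
into them.

Controls take values in a nonempty subset $U$ of a Euclidean space. At negative times they equal
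a fixed bounded measurable function. The admissible class $\cU$ is any set of progressive controls
with $\E(\int_0^T|u|^2dt)^2<\infty$ that contains the constants and is closed under switching:
$v1_G+u1_{G^c}\in\cU$ for $u,v\in\cU$ and progressive sets $G$. Fix $c\in\R^m$.

\medskip
\noindent{\bf Problem (O).} Minimize $J(u)=\ip{c}{y(0)}$ over $u\in\cU$, subject to \eqref{sys}.
\medskip

Two lines of work extend Peng's maximum principle \cite{Peng} towards this problem. The first
concerns forward systems with delay. Chen and Wu \cite{CW} used the anticipated backward
stochastic differential equations (BSDEs) of Peng and Yang \cite{PY} for convex control domains.
Nonconvex domains with a controlled diffusion were treated by Meng and Shi \cite{MS}, by Meng,
Shi, Wang and Zhang \cite{MSWZ}, and by Guatteri and Masiero \cite{GM}. For further kinds of
memory with convex domains, see X.~Li and Shi \cite{LS}.

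The second line concerns forward-backward systems without delay. Hu \cite{Hu} found that the
variation of $z$ has a part of order one on the spike, and obtained the global principle for
decoupled systems. Hu, Ji and Xue \cite{HJX,HJX2} treated fully coupled systems, where this part
solves an algebraic equation. In \cite{HJX} the coupling is weak, and either an adjoint process
$q$ is bounded or $\sigma$ is linear in $z$. Other extensions concern quadratic generators
\cite{HJXu,HLW} and evolution equations \cite{LT}.

Less is known when both features are present. Huang and Shi \cite{HS} allow full coupling, delay
and anticipation, but no control in the diffusion. Liu, Song and Wang \cite{LSW} treat decoupled
path-dependent systems with a convex domain, and Hao and Meng \cite{HM} study a mean-field model.
Our starting point is the theorem of F.~Li \cite[Theorem 7.1]{Li}, which allows a controlled
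diffusion and an arbitrary domain. It concerns the case of \eqref{sys} in which $m=1$, $b$ and
$\sigma$ do not contain $(y,z)$, $f$ contains only the present value of $(y,z)$, $x$ has one point
delay and one exponential average, and $u$ has one point delay. Its proof bounds $f_{zz}$ by
$\|f_{zz}\|_\infty$ \cite[Lemma 6.5]{Li}, so it gives only an upper estimate for the variation
of the cost.

System \eqref{sys} raises two further difficulties. First, if $\sigma$ contains $z(t-\delta)$,
a spike at time $t$ changes $\sigma$ by an amount of order one at $t+\delta$, then at $t+2\delta$,
and so on. Anticipated values send it backwards too. With incommensurable shifts, the times
reached can be dense in an interval. Second, the relation $y_1=px_1$ between first variations,
on which \cite{Hu,HJX} rely, is not available.

We perturb the control on sets that are almost invariant under all the relevant shifts. On these
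sets the change $\gamma$ of the diffusion is described by the echo equation
\[
\gamma(t)=\sigma\Big(t,\bx^*,\by^*,\bz^*+\sum_\theta\mu_3(\{\theta\})\,
\E_t[(\pi\gamma)(t+\theta)],\bv\Big)-\sigma(t,\bx^*,\by^*,\bz^*,\bu^*).
\]
Here $v$ is the comparison control, and $\pi(t)$ is the response of $y(t)$ to a unit jump of $x$
at time $t$. We approximate the rest of the variation by a finite sum of responses to such jumps.
One duality identity then gives the cost. The contributions are as follows.
\begin{itemize}
\item[(i)] Theorem \ref{main} gives an exact expansion of the cost and a global maximum principle
for \eqref{sys}, in all dimensions. It requires smoothness (Assumption \ref{A1}), stability
(Assumption \ref{A2}), a condition on the adjoint analogous to that of \cite{HJX}
(Assumption \ref{A3}), and a solution of the echo equation. If the coupling is weak and $\sigma$
is affine in $\bz$, only smoothness has to be checked. We know of no earlier global principle
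in which a controlled diffusion contains delayed or anticipated values of $z$.
\item[(ii)] The principle has integral form, even for incommensurable delays. For one point delay
and weak coupling it yields a pointwise condition that sums over all later echoes
(Corollary \ref{point}). This sum cannot be truncated (Example \ref{ex3}).
\item[(iii)] For the system of \cite{Li}, under the assumptions made there, the Hamiltonian no
longer contains $\|f_{zz}\|_\infty$ (Corollary \ref{corLi}). This change and the integral form
each exclude controls that \cite[Theorem 7.1]{Li} does not (Examples \ref{ex1} and \ref{ex2}).
\end{itemize}

Several ideas are borrowed. The echo equation extends the algebraic equation of \cite{HJX}.
Defining the second-order adjoint as a conditional quadratic form of the linearized flow follows
\cite{DM,FHT}; see also \cite{GM,LT}. Adjoint equations driven by a measure appear in \cite{LSW}.
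Spikes spread over the whole interval are classical \cite{LY}. For deterministic systems with
incommensurable control delays, relaxation and the integral Weierstrass condition are studied in
\cite{WZ,BV}.

Section \ref{s2} constructs the perturbation sets, and Section \ref{s3} gives the assumptions and
the variational equations. Section \ref{s4} decomposes the variation of the state. Section
\ref{s5} expands the cost by duality. Section \ref{s6} contains the maximum principle and the
examples.

\section{Preliminaries}\label{s2}

Matrices are identified with vectors when convenient. Conditional expectations of processes are
optional projections. For $r\ge2$, let $\cM^r$ and $\cX^r$ be the spaces of progressive processes
$\phi$ and triples $\Theta=(x,y,z)$ with finite norms
\[
\|\phi\|_{\cM^r}=\Big\|\Big(\int_0^T|\phi|^2dt\Big)^{1/2}\Big\|_{L^r},\qquad
\|\Theta\|_r=\big\|[\Theta]\big\|_{L^r},
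\]
where $[\Theta]=\sup|x|+\sup|y|+(\int_0^T|z|^2dt)^{1/2}$. We abbreviate
$\|\phi\|=\|\phi\|_{\cM^2}$ and $\iota\zeta=(0,0,\zeta)$. The constant $C$ may vary between
occurrences.

Minkowski's inequality, Doob's inequality and its dual form
$\|\int_0^T\E_t|\psi(t)|dt\|_{L^s}\le s\|\int_0^T|\psi(t)|dt\|_{L^s}$, $s\ge1$, give
\begin{equation}\label{Dbd}
\|D_i\phi\|_{\cM^r}\le C\|\phi\|_{\cM^r},\qquad \|D\Theta\|_r\le C\|\Theta\|_r .
\end{equation}
The adjoint of $D_i$ in $\cM^2$ is $D_i^*\psi(t)=\E_t\int\mu_i(d\theta)^\top\psi(t-\theta)$, and
it obeys the same bounds. The atomic part of $D_3$ is
\[
D^{\rm a}\zeta(t)=\sum_\theta\mu_3(\{\theta\})\,\E_t\zeta(t+\theta).
\]

Our perturbations depend on $\e\in(0,1)$ and $k\in\mathbb N$. \emph{We always let $k\to\infty$
first and $\e\to0$ afterwards.} Thus $a=O(\e^s)$, respectively $a=o(\e^s)$, means that
\[
\limsup_{\e\to0}\limsup_{k\to\infty}\e^{-s}|a(\e,k)|
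\]
is finite, respectively zero. A family of progressive sets $G=G_{\e,k}\subset[0,T]\times\Omega$ is
\emph{small} if $(dt\otimes\mathbb P)(G)=o(1)$. In that case $\|1_G\phi\|_{\cM^r}=o(1)$ for each
fixed $\phi\in\cM^r$.

\begin{lemma}\label{sets}
There are $\alpha_k\to\infty$ such that the sets
$E=E_{\e,k}=\{t\in\R:\alpha_kt\in[0,\e)+\mathbb Z\}$ have the following properties.
\begin{itemize}
\item[\rm(a)] $\int_0^T1_E\phi\,dt\to\e\int_0^T\phi\,dt$ as $k\to\infty$, for $\phi\in L^1(0,T)$.
\item[\rm(b)] $\int_0^T|1_E(t+\theta)-1_E(t)|dt\to0$ as $k\to\infty$, if $\theta$ is an atom of
$\mu_3$ or one of the numbers $-\delta_i$.
\item[\rm(c)] $\|D_3(1_E\zeta)-1_ED^{\rm a}\zeta\|=o(\sqrt\e)$ for $\zeta\in\cM^2$.
\end{itemize}
\end{lemma}

\begin{proof}
List the shifts in (b) as $\theta_1,\theta_2,\dots$, with repetitions if necessary. Let $\varrho$
be the variation measure of the nonatomic part of $\mu_3$, and let
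$\hat\varrho(\alpha)=\int\exp(2\pi i\alpha\theta)\varrho(d\theta)$.

For each $k$, the set of $\alpha>0$ with ${\rm dist}(\alpha\theta_i,\mathbb Z)\le1/k$ for all
$i\le k$ has positive lower density. Indeed, divide $(\R/\mathbb Z)^k$ into $k^k$ equal cubes. The
map $\alpha\mapsto(\alpha\theta_i)_{i\le k}$ sends a subset of $[0,R]$ of measure at least
$R/k^k$ into one cube. Subtract one element of this subset from the others and take absolute
values.

Since $\varrho$ has no atoms, Wiener's theorem \cite[Chapter VI]{Ka} gives
$R^{-1}\int_0^R|\hat\varrho|^2d\alpha\to0$. So the set where
$\max_{1\le j\le k}|\hat\varrho(j\alpha)|>1/k$ has density zero. Choose $\alpha_k\ge k$ in the
first set and outside the second.

Property (a) is the weak convergence of rapidly oscillating periodic functions to their mean.
The integral in (b) is at most $2(T+1)\,{\rm dist}(\alpha_k\theta,\mathbb Z)$.

For (c), property (b) and dominated convergence in the sum over atoms give
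$\|D^{\rm a}(1_E\zeta)-1_ED^{\rm a}\zeta\|\to0$ as $k\to\infty$. Next let
$g_k(t)=\int1_E(t+\theta)\varrho(d\theta)$, and let $c_j$ be the Fourier coefficients of
$1_{[0,\e)}$ on $\R/\mathbb Z$. The mean of $g_k^2$ over a period is
$\sum_j|c_j|^2|\hat\varrho(j\alpha_k)|^2$, which tends to $\e^2\varrho(\R)^2$. Splitting $\zeta$ at
level $N$ and using (a), we get
\[
\limsup_k\|(D_3-D^{\rm a})(1_E\zeta)\|\le CN\e+C\sqrt\e\,\|\zeta1_{\{|\zeta|>N\}}\|.
\]
Divide by $\sqrt\e$, let $\e\to0$, and then let $N\to\infty$.
\end{proof}

By (a) and dominated convergence, every $\phi\in\cM^r$ satisfies
\begin{equation}\label{thin}
\lim_k\|1_E\phi\|_{\cM^r}=\sqrt\e\,\|\phi\|_{\cM^r},\qquad
\Big\|\int_0^T1_E|\phi|\,dt\Big\|_{L^r}=O(\e).
\end{equation}

\section{The variational equations}\label{s3}

Write $F=(b,\sigma,f)$. The symbol $\partial$ denotes differentiation of $F$ in
$\Xi=(\bx,\by,\bz)$, and of $h$ in its argument.

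\begin{assumption}\label{A1}
$F$ is jointly measurable for the progressive and Borel $\sigma$-fields, and $h$ for $\sF_T$ and
the Borel $\sigma$-field. Both are $C^2$ in the state arguments, and
$|\partial F|,|\partial^2F|,|\partial h|,|\partial^2h|\le L$. Moreover $h(0)\in L^4$, and
$|F(t,0,\bu)|\le\ell(t)+L|\bu|$ for some $\ell\in\cM^4$.
\end{assumption}

A triple solves a system \emph{with residual} $w=(w_b,w_\sigma,w_f,w_h)$ if it solves the system
obtained by adding these terms to the drift, the diffusion, the generator and the terminal value.
Set
\[
|w|_r=\Big\|\int_0^T(|w_b|+|w_f|)dt\Big\|_{L^r}+\|w_\sigma\|_{\cM^r}+\|w_h\|_{L^r}.
\]
Fix $u^*\in\cU$ with state $\Theta^*$. Its optimality is not used before Section \ref{s6}. Put
$\Xi^*=D\Theta^*$, $F(t)=F(t,\Xi^*(t),\bu^*(t))$ and
\[
A=(A_b,A_\sigma,A_f)=\partial F(t,\Xi^*(t),\bu^*(t)),\qquad A_h=\partial h(\cN x^*).
\]
The linearized system started at $\tau\in[0,T]$ is the following system for $\Phi=(X,Y,Z)$:
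\begin{equation}\label{lin}
\left\{\begin{aligned}
&dX=A_bD\Phi\,dt+A_\sigma D\Phi\,dW,\qquad dY=-A_fD\Phi\,dt+Z\,dW\quad\text{on }[\tau,T],\\
&X(\tau)=\xi,\qquad Y(T)=A_h\cN X,\qquad \Phi=0\ \text{ on }[0,\tau).
\end{aligned}\right.
\end{equation}

\begin{assumption}\label{A2}
There is $K$ such that the following hold for $r=2$ and $r=4$.
\begin{itemize}
\item[(i)] For each $u\in\cU$, \eqref{sys} has a solution $\Theta^u\in\cX^4$. If $\Theta\in\cX^r$
solves the same system with residual $w$, then $\|\Theta-\Theta^u\|_r\le K|w|_r$.
\item[(ii)] For all $\tau$, $\xi\in L^r(\sF_\tau)$ and $w$ with $|w|_r<\infty$, system \eqref{lin}
with residual $w$ has a unique solution in $\cX^r$, and
$\|\Phi\|_r\le K(\|\xi\|_{L^r}+|w|_r)$.
\end{itemize}
\end{assumption}

Call a coordinate of $D\Theta$ \emph{retarded} if the corresponding row of $\mu_i$ is carried by
$(-\infty,0]$, and \emph{advanced} if it is carried by $[0,\infty)$. The \emph{coupling arguments}
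of $b$ and $\sigma$ are all coordinates other than the retarded coordinates of $\bx$. Those of $f$
are the coordinates of $(\by,\bz)$ that are not advanced. Let $\kappa$ be the supremum of the
absolute values of the partial derivatives of $b,\sigma,f$ in their coupling arguments.

\begin{proposition}\label{weak}
Let Assumption \ref{A1} hold. There is $\kappa_0>0$, depending only on $T$, $L$, the dimensions
and the total variations of $\mu_i$ and $\nu$, such that $\kappa\le\kappa_0$ implies Assumption
\ref{A2}.
\end{proposition}

\begin{proof}
{\bf Step 1.} Let $\kappa=0$. The forward equation involves only the past of $x$. Once $x$ is
known, the backward equation involves only the future of $(y,z)$. On an interval $I$ of length
$a\le1$,
\[
\Big(\int_I|\phi|^2dt\Big)^{1/2}\le\sqrt a\sup_I|\phi|,\qquad
\int_I|\phi|\,dt\le\sqrt a\Big(\int_I|\phi|^2dt\Big)^{1/2}.
\]
By \eqref{Dbd} and the Burkholder--Davis--Gundy (BDG) inequality, the Picard map of each equation
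on $I$ has Lipschitz constant at most $C_r\sqrt a$ for $\|\cdot\|_r$. We solve the first equation
forwards and the second backwards, in finitely many steps. This gives existence, uniqueness, and
Lipschitz dependence on the initial value, the terminal value and the residual. It works for every
$r\ge2$ for which the data are integrable.

{\bf Step 2.} For general $\kappa$ and $\Theta'\in\cX^r$, freeze the coupling arguments of each
coefficient at $D\Theta'$. Step 1 gives a solution $\Theta$. Replacing $\Theta'$ by $\Theta''$
produces a residual of size at most $C\kappa\|\Theta'-\Theta''\|_r$. For small $\kappa$, the map
$\Theta'\mapsto\Theta$ is therefore a contraction with constant $1/2$ for $r=2,4$. This proves
(i), with $K$ independent of $\kappa\le\kappa_0$. The same argument on $[\tau,T]$ proves (ii).
\end{proof}

We shall decrease $\kappa_0$ twice, without changing what it depends on. \emph{Weak coupling}
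means $\kappa\le\kappa_0$. In \cite{Li} one has $\kappa=0$, but $\partial h$ may be unbounded. The
following alternative hypothesis covers that setting.

\begin{assD}
$\kappa=0$, and Assumption \ref{A1} holds except for the bound on $\partial h$. For every
$r<\infty$, $h(0)$ and $\partial h(0)$ are in $L^r$, and $\ell$ and all admissible controls are in
$\cM^r$.
\end{assD}

Assumptions \ref{A1} and \ref{A2} are in force until Lemma \ref{unb}. Let
$\Phi^\tau=(X^\tau,Y^\tau,Z^\tau)$ be the matrix whose columns solve \eqref{lin}, with $\xi$ running
through the standard basis of $\R^n$. Define
\[
\pi(\tau)=Y^\tau(\tau)\in\R^{m\times n}.
\]
A \emph{weight} $S$ consists of a progressive symmetric matrix process $S(\cdot)$ and an
$\sF_T$-measurable symmetric matrix $S_T$. Define
\begin{equation}\label{PS}
\begin{gathered}
Q_S(\Xi,a)=\E\Big[\int_0^T\ip{S\Xi}{\Xi}dt+\ip{S_Ta}{a}\Big],\qquad P_S(\tau)=\E_\tau R_S^\tau,\\
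R_S^\tau=\int_\tau^T(D\Phi^\tau)^\top S\,D\Phi^\tau ds+(\cN X^\tau)^\top S_T\,\cN X^\tau .
\end{gathered}
\end{equation}

\begin{lemma}\label{flow}
Uniformly in $\tau$,
\begin{equation}\label{cond}
\E_\tau\big([\Phi^\tau]^4+[1_{[\tau,T]}D\Phi^\tau]^4\big)\le C,\qquad|\pi(\tau)|\le C.
\end{equation}
For $\xi\in L^2(\sF_\tau)$, the solution of \eqref{lin} is $\Phi^\tau\xi$. If $\tau<T$ is not an
atom of $\nu$ and $\tau'\downarrow\tau$, then $\Phi^{\tau'}\to\Phi^\tau$ in $\cM^2$ and
$\pi(\tau')\to\pi(\tau)$ in $L^2$. For bounded $S$, also $R_S^{\tau'}\to R_S^\tau$ in $L^1$.
\end{lemma}

\begin{proof}
On $[\tau,T]$, multiplication by an $\sF_\tau$-measurable variable commutes with $D$. Apply
Assumption \ref{A2}(ii) and \eqref{Dbd} to $1_O\Phi^\tau$ for all $O\in\sF_\tau$. This gives
\eqref{cond}, and then the statement about $\Phi^\tau\xi$.

The process $1_{[\tau',T]}\Phi^\tau$ solves the system started at $\tau'$, with initial value
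$X^\tau(\tau')$ and residual
\[
\big(AD(1_{[\tau,\tau')}\Phi^\tau),\ A_h\cN(1_{[\tau,\tau')}X^\tau)\big).
\]
The initial value tends to the identity in $L^2$, and the residual tends to zero. Hence
$\|1_{[\tau',T]}\Phi^\tau-\Phi^{\tau'}\|_2\to0$. Since $Y^\tau$ is continuous on $[\tau,T]$, all
three limits follow.
\end{proof}

In particular $\pi$, and $P_S$ for bounded $S$, are bounded, adapted, and right-continuous in
probability outside a countable set. We use progressive modifications of them.

Fix $v\in\cU$. With $E$ from Lemma \ref{sets}, define the spike variation
\[
u^\e=v1_E+u^*1_{E^c}\quad\text{on }[0,T].
\]
Write $\hat\Theta=(\hat x,\hat y,\hat z)=\Theta^{u^\e}-\Theta^*$ and $\hat\Xi=D\hat\Theta$. Let $B$
be the set of $t\in[0,T]$ with $1_E(t-\delta_i)\ne1_E(t)$ for some $i$. Its measure tends to zero
as $k\to\infty$. We have $\bu^\e=\bv$ on $E\setminus B$ and $\bu^\e=\bu^*$ outside $E\cup B$.

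Put $e=\ell+|\Xi^*|+|\bu^*|+|\bv|\in\cM^4$. The triple $\Theta^*$ solves the system for $u^\e$ with
a residual bounded by $Ce1_{E\cup B}$. Therefore
\begin{equation}\label{L4}
\|\hat\Theta\|_4=O(\sqrt\e).
\end{equation}

For $\gamma\in\cM^r$ with values in $\R^{n\times d}$, where $r\in\{2,4\}$, the \emph{variational
equation} for $\Psi=(X,Y,Z)$ is
\begin{equation}\label{var}
\left\{\begin{aligned}
dX&=A_bD\Psi\,dt+(A_\sigma D\Psi+1_E\gamma)\,dW,& X(0)&=0,\\
dY&=-A_fD\Psi\,dt+(Z+1_E\pi\gamma)\,dW,& Y(T)&=A_h\cN X.
\end{aligned}\right.
\end{equation}
It says that $\Psi+\iota(1_E\pi\gamma)$ solves \eqref{lin} with $\tau=0$, $\xi=0$, no terminal
residual, and residual $(0,1_E\gamma,0)-AD\iota(1_E\pi\gamma)$ in the coefficients. So it has a
unique solution, and
\begin{equation}\label{Psibd}
\|\Psi\|_r\le C\|1_E\gamma\|_{\cM^r}.
\end{equation}

\section{The decomposition of $(\hat x,\hat y,\hat z)$}\label{s4}

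The \emph{echo equation} for $v$ is the following equation for $\gamma\in\cM^4$:
\begin{equation}\label{echo}
\gamma(t)=\sigma\big(t,\Xi^*(t)+\eta(t),\bv(t)\big)-\sigma(t),\qquad
\eta=\iota D^{\rm a}(\pi\gamma).
\end{equation}
It does not depend on $\e$ or $k$. Without delay or anticipation, it gives the algebraic equation
of \cite{HJX} for $\pi\gamma$. If $\sigma$ does not depend on $\bz$, it is an explicit formula.

\begin{lemma}\label{echosol}
Under weak coupling, \eqref{echo} has a unique solution in $\cM^4$ for every $v\in\cU$.
\end{lemma}

\begin{proof}
The bound on $\pi$ depends only on $K$ and the dimensions. By \eqref{Dbd}, applied to the atomic
part of $\mu_3$, the right side of \eqref{echo} maps $\cM^4$ to itself with Lipschitz constant
$C\kappa$. Decrease $\kappa_0$ so that $C\kappa_0<1$.
\end{proof}

The next lemma is the main step. It shows that $\Psi$ does not concentrate on small sets, and it
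computes the quadratic functionals of $\Psi$.

\begin{lemma}\label{key}
Let $\gamma\in\cM^2$ and let $\Psi$ solve \eqref{var}. For every small family $G$ and every bounded
weight $S$,
\[
\|1_GD\Psi\|=o(\sqrt\e),\qquad Q_S(D\Psi,\cN X)=\e\,\E\int_0^T\ip{P_S\gamma}{\gamma}dt+o(\e).
\]
\end{lemma}

\begin{proof}
By \eqref{Psibd} and \eqref{thin}, truncating $\gamma$ at level $N$ changes $\Psi$ by at most
$C\sqrt\e\|\gamma1_{\{|\gamma|>N\}}\|$ in the limit $k\to\infty$. Since $P_S$ is bounded, we may
assume that $\gamma$ is bounded.

{\bf Step 1: an approximate solution.} Fix $M\in\mathbb N$. Put $t_j=jT/M$,
$I_j=[t_{j-1},t_j)$ and $\Phi_j=\Phi^{t_j}$. For $t\in I_j$ write $\underline t=t_{j-1}$ and
$\bar t=t_j$. Call a quantity $a$ \emph{negligible} if
\[
\lim_{M\to\infty}\limsup_{\e\to0}\limsup_{k\to\infty}\e^{-1/2}|a|=0 .
\]
Let $\xi_j(t)=\int_0^t1_{I_j\cap E}\gamma\,dW$, $\xi_j=\xi_j(T)$ and $\xi_j^*=\sup_t|\xi_j(t)|$. By
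the BDG inequality,
\begin{equation}\label{xi}
\limsup_k\|\xi_j^*\|_{L^r}^2\le C_r\,\e T/M\qquad(2\le r<\infty).
\end{equation}
Write $\pi_j(t)=\E_t\pi(t_j)=\E\pi(t_j)+\sum_i\int_0^t\varpi_j^i\,dW^i$. For $a\in\R^n$, let
$\varpi_ja$ be the matrix with columns $\varpi_j^ia$. Define
\begin{gather*}
\Upsilon(t)=\sum_j1_{I_j}(t)\big(\xi_j(t),\ \pi_j(t)\xi_j(t),\ \varpi_j(t)\xi_j(t)\big),\qquad
\tilde\Psi=(\tilde X,\tilde Y,\tilde Z)=\Upsilon+\sum_j\Phi_j\xi_j,\\
V=\sum_j1_{[t_j,T]}(D\Phi_j)\xi_j,\qquad V_T=\sum_j(\cN X^{t_j})\xi_j,\qquad
\tilde\pi=\sum_j1_{I_j}\pi_j .
\end{gather*}
Thus the noise is collected during $I_j$ and then propagated by $\Phi_j$. By the definition of
$\pi(t_j)$, the processes $\tilde X$ and $\tilde Y$ are continuous at each $t_j$. It\^o's formula
gives
\begin{equation}\label{approx}
\begin{aligned}
d\tilde X&=A_bV\,dt+(A_\sigma V+1_E\gamma)\,dW,&\tilde X(0)&=0,\\
d\tilde Y&=(-A_fV+1_Eg)\,dt+(\tilde Z+1_E\tilde\pi\gamma)\,dW,&\tilde Y(T)&=A_hV_T .
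\end{aligned}
\end{equation}
Here $g=\sum_{i,j}1_{I_j}\varpi_j^i\gamma^i\in\cM^2$, and $\gamma^i$ is the $i$th column of
$\gamma$.

{\bf Step 2: the errors are negligible.} For fixed $M$, \eqref{thin} gives
$\|\int_0^T1_E|g|dt\|_{L^2}=O(\e)$.

By Lemma \ref{flow}, $\pi(\bar t)\to\pi(t)$ in $L^2$ for a.e.\ $t$ as $M\to\infty$. Also
$\E_{\underline t}\pi(t)\to\pi(t)$, because Brownian martingales are continuous. Since $\pi$ is
bounded,
\begin{equation}\label{piM}
\|\tilde\pi-\pi\|\to0,\qquad
\int_0^T\|\pi(\bar t)-\E_{\underline t}\pi(\bar t)\|_{L^4}^2dt\to0 .
\end{equation}
The first limit and \eqref{thin} show that $\|1_E(\tilde\pi-\pi)\gamma\|$ is negligible.

The first two components of $\Upsilon$ are bounded by $C\max_j\xi_j^*$. By \eqref{xi},
$\limsup_k\E\max_j(\xi_j^*)^4\le C\e^2/M$. By H\"older's inequality and BDG, the squared
$\cM^2$-norm of the third component is at most
\[
C\sum_j\|\xi_j^*\|_{L^4}^2\,\|\pi(t_j)-\E_{t_{j-1}}\pi(t_j)\|_{L^4}^2 .
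\]
So $\|\Upsilon\|_2$ is negligible, by \eqref{xi} and \eqref{piM}. Hence so are $\|D\Upsilon\|$ and
$\|\cN\tilde X-V_T\|_{L^2}$.

It remains to estimate the effect of $\Phi_j\xi_j$ before $t_j$, which is due to anticipation. Let
$\mu={\rm diag}(\mu_1,\mu_2,\mu_3)$ and $\phi^\tau(s)=\int\mu(d\theta)\Phi^\tau(s+\theta)$. Then
$D\tilde\Psi-V=D\Upsilon+V'+V''$, where
\[
V'(s)=\sum_j1_{I_j}(s)\,\E_s[\phi^{t_j}(s)\xi_j(s)],\qquad
V''(s)=\sum_j1_{[0,t_j)}(s)\,\E_s\big[\phi^{t_j}(s)(\xi_j-\xi_j(s))\big].
\]
The terms of $V'$ have disjoint supports. Jensen's inequality, H\"older's inequality and
\eqref{xi} with $r=6$ give
\[
\limsup_k\|V'\|^2\le C\e\int_0^T\Big\|\int_{\underline t}^{\bar t}|\phi^{\bar t}(s)|^2ds
\Big\|_{L^{3/2}}dt .
\]
The inner integral is bounded in $L^2$, by \eqref{cond}. For a.e.\ $t$ it tends to zero in $L^1$
as $M\to\infty$, because $\phi^{\bar t}\to\phi^t$ in $L^2(ds\otimes\mathbb P)$. It therefore tends
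to zero in $L^{3/2}$, and $\|V'\|$ is negligible.

For $V''$, represent $\phi^{t_j}(s)=\E\phi^{t_j}(s)+\int_0^T\psi_j(s,a)\,dW(a)$, where
$\E\iint|\psi_j|^2da\,ds<\infty$. By the conditional It\^o isometry, the $j$th term of $V''(s)$ is
at most $C\E_s\int_s^T1_E(a)|\psi_j(s,a)|da$ in absolute value. Its squared norm is thus at most
\[
C\,|E\cap[0,T]|\ \E\int_0^T\!\!\int_0^T1_E(a)|\psi_j(s,a)|^2da\,ds=O(\e^2).
\]
So $\|V''\|$ is negligible, and hence so is $\|D\tilde\Psi-V\|$.

Now subtract \eqref{var} from \eqref{approx}. The triple
$\tilde\Psi-\Psi+\iota(1_E(\tilde\pi-\pi)\gamma)$ solves \eqref{lin} with $\tau=0$, $\xi=0$ and a
residual $w$ for which $|w|_2$ is negligible. By Assumption \ref{A2}(ii),
\begin{equation}\label{V}
\|D\Psi-V\|+\|\cN X-V_T\|_{L^2}\quad\text{is negligible.}
\end{equation}

{\bf Step 3: conclusion.} For fixed $M$,
\[
\|1_GV\|\le\sum_j\|\xi_j\|_{L^4}\|1_GD\Phi_j\|_{\cM^4}=o(\sqrt\e).
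\]
Together with \eqref{V}, this proves the first assertion.

Next, $Q_S(V,V_T)=\sum_{i,j}\E\ip{R_{ij}\xi_j}{\xi_i}$, where
\[
R_{ij}=\int_{t_i\vee t_j}^T(D\Phi_i)^\top S\,D\Phi_j\,ds+(\cN X^{t_i})^\top S_T\,\cN X^{t_j}.
\]
These matrices are in $L^2$ and do not depend on $\e$ or $k$. By It\^o's formula,
\[
\xi_j\xi_i^\top=1_{\{i=j\}}\int_{I_j}1_E\gamma\gamma^\top dt+\int_0^T1_E\chi_{ij}\,dW,\qquad
|\chi_{ij}|\le C(\xi_i^*+\xi_j^*),
\]
so $\|1_E\chi_{ij}\|=O(\e)$. Let $r_{ij}$ be the integrand in the martingale representation of
$R_{ij}$. The stochastic integral contributes at most
$C\|1_Er_{ij}\|\,\|1_E\chi_{ij}\|=O(\e^{3/2})$ to the expectation. By Lemma \ref{sets}(a), for
fixed $M$,
\[
Q_S(V,V_T)=\e\int_0^T\E\ip{R_S^{\bar t}\gamma(t)}{\gamma(t)}dt+o(\e).
\]
By Lemma \ref{flow}, the integral tends to $\E\int_0^T\ip{P_S\gamma}{\gamma}dt$ as $M\to\infty$.
The second assertion now follows from \eqref{V} and \eqref{Psibd}.
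\end{proof}

\begin{proposition}\label{dec}
Let $\gamma\in\cM^4$ solve \eqref{echo}, and let $\Psi$ solve \eqref{var}. Then
\[
\|\hat\Theta-\Psi-\iota(1_E\pi\gamma)\|_2=o(\sqrt\e).
\]
Moreover, for every small family $G$ and every bounded weight $S$,
\begin{align}
\|1_G(\hat\Xi-1_E\eta)\|&=o(\sqrt\e),\label{R2}\\
Q_S(\hat\Xi-1_E\eta,\cN\hat x)&=\e\,\E\int_0^T\ip{P_S\gamma}{\gamma}dt+o(\e).\label{R3}
\end{align}
\end{proposition}

\begin{proof}
Put $\bar\Theta=\Theta^*+\Psi+\iota(1_E\pi\gamma)$. By Lemma \ref{sets}(c),
\[
D\bar\Theta=\Xi^*+D\Psi+1_E\eta+\rho,\qquad\|\rho\|=o(\sqrt\e).
\]
We estimate the residual of $\bar\Theta$ in the system for $u^\e$. Its terminal part is at most
$C|\cN X|^2$, which is $O(\e)$ in $L^2$ by \eqref{Psibd}.

Let $\Delta F=F(t,\Xi^*+\eta,\bv)-F(t)$. Then $|\Delta F|\le C(e+|\eta|)$, and \eqref{echo} says
that $\Delta\sigma=\gamma$. Up to sign, the rest of the residual is
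\[
F(t,D\bar\Theta,\bu^\e)-F(t)-AD\Psi-(0,1_E\gamma,0)=1_E(\Delta b,0,\Delta f)+w'.
\]
Considering $B$, $E\setminus B$ and the remaining times separately, we find
\[
|w'|\le C\big(|\rho|+1_B(e+|\eta|)+1_{E\cup B}|D\Psi|+|D\Psi|\wedge|D\Psi|^2\big).
\]
The terms $1_E\Delta b$ and $1_E\Delta f$ contribute $O(\e)$ to $|\cdot|_2$, by \eqref{thin}. The
family $G'=\{|D\Psi|>\e^{1/4}\}$ is small by Chebyshev's inequality, and
\[
|D\Psi|\wedge|D\Psi|^2\le(\e^{1/4}+1_{G'})|D\Psi|.
\]
Lemma \ref{key} now gives $\|w'\|=o(\sqrt\e)$, and Assumption \ref{A2}(i) gives the first
assertion. Hence $\|\hat\Xi-1_E\eta-D\Psi\|$ and $\|\cN\hat x-\cN X\|_{L^2}$ are $o(\sqrt\e)$.
Lemma \ref{key} then gives \eqref{R2} and \eqref{R3}.
\end{proof}

\begin{lemma}\label{unb}
Let Assumption D hold in place of Assumptions \ref{A1} and \ref{A2}. Then $\Theta^u$ and
$\Phi^\tau$ exist uniquely in every $\cX^r$, and \eqref{L4}, \eqref{R2} and \eqref{R3} hold. The
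bounds in \eqref{cond} hold with right sides $C\beta^4$ and $C\beta$, for a random variable
$\beta\ge1$ with all moments finite.
\end{lemma}

\begin{proof}
Solve the forward equation first, as in Step 1 of Proposition \ref{weak}. The terminal values then
have all moments, which gives existence and uniqueness. The same step gives
$\|\sup|\hat x|\|_{L^r}=O(\sqrt\e)$ and $\E_\tau\sup|X^\tau|^r\le C_r$ for every $r\ge2$. Since
$|\hat y(T)|\le C(|A_h|+|\cN\hat x|)|\cN\hat x|$, the backward estimate gives \eqref{L4}.

For $j\ge0$, consider the system with terminal function
\[
h_j(a)=h(\cN x^*)+1_{\{|A_h|\le j\}}A_h(a-\cN x^*),
\]
and mark its objects by the index $(j)$. It satisfies Assumptions \ref{A1} and \ref{A2}. It has the
same $\Theta^*$, $\hat x$, $X^\tau$ and $\gamma$ as the original system. Put
$a_j=|A_h|1_{\{|A_h|>j\}}$ and $\beta_j=\sup_t(\E_ta_j^8)^{1/8}$. Both tend to zero in every $L^r$.

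The constant in the backward estimate does not depend on $j$. Since
$|(h-h_j)(\cN x^*+\cN\hat x)|\le a_j|\cN\hat x|+C|\cN\hat x|^2$, we get
\[
\limsup_{\e\to0}\limsup_k\e^{-1/2}\|\hat\Theta-\hat\Theta_{(j)}\|_2\le C\|a_j\|_{L^4}.
\]
Localizing on events in $\sF_\tau$ as in Lemma \ref{flow}, we also get
\[
\E_\tau\big([\Phi^\tau-\Phi^\tau_{(j)}]^4\big)\le C\,\E_\tau\big(a_j^4|\cN X^\tau|^4\big)\le C\beta_j^4,
\]
and the same bound for $1_{[\tau,T]}D(\Phi^\tau-\Phi^\tau_{(j)})$. The case $j=0$ gives the stated
form of \eqref{cond}, with $\beta=1+\beta_0$. In general,
\[
|\pi-\pi_{(j)}|\le C\beta_j,\qquad|P_S-P_{S,(j)}|\le C_S\,\beta\beta_j .
\]
Thus $\|\eta-\eta_{(j)}\|\to0$ and $\E\int_0^T|P_S-P_{S,(j)}||\gamma|^2dt\to0$. Apply Proposition
\ref{dec} to the $j$th system, use \eqref{thin} for $1_E(\eta-\eta_{(j)})$, and let $j\to\infty$.
\end{proof}

\section{Analysis of duality relations}\label{s5}

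Write $\lambda=(p,q,\Gamma)$ and
\[
H(t,\Xi,\bu)=\ip{p(t)}{b(t,\Xi,\bu)}+\ip{q(t)}{\sigma(t,\Xi,\bu)}+\ip{\Gamma(t)}{f(t,\Xi,\bu)} .
\]
The symbols $H(t)$, $\partial H(t)=(H_\bx,H_\by,H_\bz)$ and $\partial^2H(t)$ denote values at
$(\Xi^*(t),\bu^*(t))$. The first-order adjoint equation is
\begin{equation}\label{adj}
\left\{\begin{aligned}
\Gamma(t)&=c+\int_0^tD_2^*H_\by\,ds+\int_0^tD_3^*H_\bz\,dW,\\
p(t)&=\int_{(t,T]}\nu(ds)^\top\E_s[A_h^\top\Gamma(T)]+\int_t^TD_1^*H_\bx\,ds-\int_t^Tq\,dW .
\end{aligned}\right.
\end{equation}

\begin{assumption}\label{A3}
(i) Equation \eqref{adj} has a solution $(\Gamma,p,q)\in\cX^4$.
(ii) Either $\sigma$ is affine in $\bz$, or $\operatorname{ess\,sup}_t|q(t)|\in L^4$.
\end{assumption}

In the affine case the coefficient of $\bz$ may depend on the control. The functions $b$ and $f$
may be nonlinear in $\bz$ in both cases.

\begin{proposition}\label{adjsol}
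Assumption \ref{A1} and weak coupling imply Assumption \ref{A3}(i). Assumption D implies
Assumption \ref{A3}. In both cases the solution of \eqref{adj} is unique.
\end{proposition}

\begin{proof}
Passing from $D_i$ to $D_i^*$ exchanges past and future. Freeze the terms of \eqref{adj} that
contain a derivative in a coupling argument. The first equation then involves only the past of
$\Gamma$. The second involves only $\Gamma$ and the future of $(p,q)$. Its $\nu$-term has total
variation at most $C\sup_s\E_s|A_h^\top\Gamma(T)|$. So both steps of Proposition \ref{weak} apply,
after decreasing $\kappa_0$. Under Assumption D only Step 1 is needed, $A_h$ has all moments, and
$\sigma$ does not depend on $\bz$.
\end{proof}

For the rest of this section, suppose that Assumptions \ref{A1}--\ref{A3} hold or that Assumption
D holds.

\begin{lemma}\label{dual}
We have $J(u^\e)-J(u^*)=\E\int_0^T\mathcal E(t)dt+\E\,\mathcal E_T$, where
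\begin{align*}
\mathcal E(t)&=H(t,\Xi^*+\hat\Xi,\bu^\e)-H(t)-\ip{\partial H(t)}{\hat\Xi},\\
\mathcal E_T&=\ip{\Gamma(T)}{h(\cN x^*+\cN\hat x)-h(\cN x^*)-A_h\cN\hat x}.
\end{align*}
\end{lemma}

\begin{proof}
Let $(\hat b,\hat\sigma,\hat f)=F(t,\Xi^*+\hat\Xi,\bu^\e)-F(t)$. It\^o's formula for
$\ip{\Gamma}{\hat y}$ and $\ip{p}{\hat x}$ gives
\begin{align*}
\ip{c}{\hat y(0)}&=\E\ip{\Gamma(T)}{\hat y(T)}
+\E\int_0^T\big(\ip{\Gamma}{\hat f}-\ip{H_\by}{D_2\hat y}-\ip{H_\bz}{D_3\hat z}\big)dt,\\
0&=-\E\ip{\Gamma(T)}{A_h\cN\hat x}
+\E\int_0^T\big(\ip{p}{\hat b}+\ip{q}{\hat\sigma}-\ip{H_\bx}{D_1\hat x}\big)dt .
\end{align*}
The stochastic integrals have mean zero by the BDG inequality. Add the two identities.
\end{proof}

The \emph{second-order adjoint process} is $P=P_S$ from \eqref{PS}, for the weight
\begin{equation}\label{P}
S(t)=\partial^2H(t),\qquad S_T=\sum_{i=1}^m\Gamma^i(T)\,\partial^2h^i(\cN x^*).
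\end{equation}
This weight is unbounded, so we check that $P$ is well defined. Let $p^N=p1_{\{|p|\le N\}}$, and
define $q^N$ and $\Gamma^N$ likewise. Put $\lambda^N=(p^N,q^N,\Gamma^N)$. Let $S^N$ be the bounded
weight \eqref{P} formed with $\lambda^N$, and set
\[
\Lambda_N=\sup|p-p^N|+\sup|\Gamma-\Gamma^N|+\Big(\int_0^T|q-q^N|^2dt\Big)^{1/2}.
\]
If $\sigma$ is not affine in $\bz$, add $\operatorname{ess\,sup}|q-q^N|$ to $\Lambda_N$. By
dominated convergence, $\Lambda_N\to0$ in $L^4$. For all processes $\Xi$ and $\Xi'$,
\begin{equation}\label{tail}
\int_0^T\big|\ip{\lambda-\lambda^N}{\partial^2F(t,\Xi',\bu^*)(\Xi,\Xi)}\big|dt\le C\Lambda_N[\Xi]^2 .
\end{equation}
Indeed, in the affine case each product multiplying $q-q^N$ contains a factor from $(\bx,\by)$,
which we bound by its supremum.

By \eqref{tail} with $N=0$ and \eqref{cond}, $R_S^t$ is integrable. Moreover
\[
|P(t)-P_{S^N}(t)|\le C\beta^2(\E_t\Lambda_N^2)^{1/2},
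\]
where $\beta=1$ under Assumptions \ref{A1}--\ref{A3}. Doob's and H\"older's inequalities give
\begin{equation}\label{PN}
\E\int_0^T|P-P_{S^N}||\gamma|^2dt\le C\|\Lambda_N\|_{L^4}\|\gamma\|_{\cM^4}^2 .
\end{equation}

\begin{proposition}\label{exp}
Let $\gamma\in\cM^4$ solve \eqref{echo}, and put
$\mathcal W(t)=H(t,\Xi^*+\eta,\bv)-H(t)-\ip{\partial H(t)}{\eta}$. Then
\[
J(u^\e)-J(u^*)=\e\,\E\int_0^T\Big(\mathcal W+\frac12\ip{P\gamma}{\gamma}\Big)dt+o(\e).
\]
\end{proposition}

\begin{proof}
We split the integral in Lemma \ref{dual}.

{\bf Step 1: the set $E\cup B$.} We have
$|\mathcal E|+|\mathcal W|\le C|\lambda|(e+|\eta|+|\hat\Xi|)$, and $\|1_B\lambda\|\to0$ as
$k\to\infty$. So the integrals of $\mathcal E$ and $\mathcal W$ over $B$ contribute $o(\e)$. On
$E\setminus B$ we have $|\mathcal E-\mathcal W|\le C|\lambda||\hat\Xi-\eta|$. By \eqref{thin} and
\eqref{R2}, $\|1_E\lambda\|\,\|1_E(\hat\Xi-\eta)\|=o(\e)$. Lemma \ref{sets}(a) now gives
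\[
\E\int_0^T1_{E\cup B}\,\mathcal E\,dt=\e\,\E\int_0^T\mathcal W\,dt+o(\e).
\]

{\bf Step 2: the set $O=[0,T]\setminus(E\cup B)$ and the terminal term.} On $O$ we have
$\bu^\e=\bu^*$, so
\[
\mathcal E=\int_0^1(1-s)\ip{\lambda}{\partial^2F(t,\Xi^*+s\hat\Xi,\bu^*)(\hat\Xi,\hat\Xi)}ds .
\]
Define $\mathcal E^N$ and $\mathcal E^N_T$ by replacing $\lambda$ with $\lambda^N$. By
\eqref{tail},
\begin{equation}\label{EN}
\E\int_O|\mathcal E-\mathcal E^N|dt+\E|\mathcal E_T-\mathcal E_T^N|
\le C\|\Lambda_N\|_{L^2}\|\hat\Theta\|_4^2 .
\end{equation}
Fix $N$, and let
\[
\vartheta(t)=\sup_{0\le s\le1}|\partial^2F(t,\Xi^*+s\hat\Xi,\bu^*)-\partial^2F(t,\Xi^*,\bu^*)|\le2L .
\]
On $O$ we have $|\mathcal E^N-\frac12\ip{S^N\hat\Xi}{\hat\Xi}|\le CN\vartheta|\hat\Xi|^2$. For each
$a>0$ the family $\{\vartheta>a\}$ is small, by \eqref{L4} and the continuity of $\partial^2F$.
Hence \eqref{R2} gives
\[
\E\int_O\vartheta|\hat\Xi|^2dt\le a\|\hat\Xi\|^2+o(\e).
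\]
As $a$ is arbitrary, the left side is $o(\e)$. The corresponding modulus $\vartheta_T$ of
$\partial^2h$ is bounded and tends to zero in probability. So the terminal Taylor error has
expectation at most $CN\|\vartheta_T\|_{L^2}\|\cN\hat x\|_{L^4}^2=o(\e)$.

By \eqref{R2} with $G=E\cup B$, the processes $1_O\hat\Xi$ and $\hat\Xi-1_E\eta$ differ by
$o(\sqrt\e)$ in $\cM^2$. Thus \eqref{R3} yields
\[
\E\int_O\mathcal E^Ndt+\E\,\mathcal E_T^N=\frac\e2\,\E\int_0^T\ip{P_{S^N}\gamma}{\gamma}dt+o(\e).
\]
Let $N\to\infty$, using \eqref{L4}, \eqref{PN} and \eqref{EN}, and add the result of Step 1.
\end{proof}

\section{Maximum principle}\label{s6}

With $\Delta\sigma=\sigma(t,\Xi^*(t)+\eta,\bv)-\sigma(t)$, define the Hamiltonian
\[
\cH(t,\eta,\bv)=H(t,\Xi^*(t)+\eta,\bv)-H(t)-\ip{\partial H(t)}{\eta}
+\frac12\ip{P(t)\Delta\sigma}{\Delta\sigma}.
\]
It is normalized so that $\cH(t,0,\bu^*(t))=0$.

\begin{theorem}\label{main}
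Suppose that Assumptions \ref{A1}--\ref{A3} hold at $u^*\in\cU$, or that Assumption D holds. Let
$v\in\cU$, let $\gamma\in\cM^4$ solve the echo equation \eqref{echo}, and let
$\eta=(0,0,D^{\rm a}(\pi\gamma))$. Then
\begin{equation}\label{exact}
\lim_{\e\to0}\limsup_{k\to\infty}
\Big|\frac{J(u^\e)-J(u^*)}{\e}-\E\int_0^T\cH(t,\eta(t),\bv(t))\,dt\Big|=0 .
\end{equation}
If $u^*$ is optimal for Problem (O), then
\begin{equation}\label{MP}
\E\int_0^T\cH(t,\eta(t),\bv(t))\,dt\ge0 .
\end{equation}
Under Assumption \ref{A1} and weak coupling, Assumptions \ref{A2} and \ref{A3}(i) hold
automatically. In that case, and also under Assumption D, $\gamma$ exists and is unique for every
$v\in\cU$.
\end{theorem}

\begin{proof}
By \eqref{echo}, $\cH(t,\eta(t),\bv(t))=\mathcal W+\frac12\ip{P\gamma}{\gamma}$. So \eqref{exact}
is Proposition \ref{exp}. Since $u^\e\in\cU$, optimality gives \eqref{MP}. The last assertions
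follow from Propositions \ref{weak} and \ref{adjsol} and Lemma \ref{echosol}. Under Assumption D,
\eqref{echo} is explicit.
\end{proof}

\begin{corollary}\label{point}
Suppose that Assumptions \ref{A1} and \ref{A3}(ii) hold with weak coupling, or that Assumption D
holds. Let $\bu(t)=(u(t),u(t-\delta))$ with $\delta>0$, and let $\mu_3$ have no atoms outside
$\{0,-\delta\}$. For $u\in U$ and $s_j=t+j\delta\le T$, put
\[
\bv_0=(u,u^*(t-\delta)),\qquad\bv_1=(u^*(t+\delta),u),\qquad\bv_j=\bu^*(s_j)\quad(j\ge2).
\]
Starting from $\zeta_{-1}=0$, define $(\gamma_j,\zeta_j,\eta_j)$ successively by
\begin{gather*}
\gamma_j=\sigma(s_j,\Xi^*(s_j)+\eta_j,\bv_j)-\sigma(s_j),\qquad\zeta_j=\pi(s_j)\gamma_j,\\
\eta_j=\iota\big(\mu_3(\{0\})\zeta_j+\mu_3(\{-\delta\})\zeta_{j-1}\big).
\end{gather*}
If $u^*$ is optimal, then for every $u\in U$,
\begin{equation}\label{sum}
\E_t\sum_{j\ge0:\ s_j\le T}\cH(s_j,\eta_j,\bv_j)\ge0\qquad\text{for a.e. }t,\ \text{a.s.}
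\end{equation}
\end{corollary}

\begin{proof}
The equation for $\gamma_j$ is either explicit or a contraction, as in Lemma \ref{echosol}. Fix
$a\in[0,T)$ and a progressive set $G\subset([a,a+\delta)\cap[0,T])\times\Omega$. Take
$v=u1_G+u^*1_{G^c}$. Define $\gamma=0$ before $a$, and $\gamma(t+j\delta)=1_G(t)\gamma_j$ for
$t\in[a,a+\delta)$. This process is progressive, lies in $\cM^4$ by induction on $j$, and solves
\eqref{echo}. So \eqref{MP} reads
\[
\E\int_0^T1_G(t)\sum_j\cH(s_j,\eta_j,\bv_j)\,dt\ge0 .
\]
Since $a$ and $G$ are arbitrary, \eqref{sum} follows.
\end{proof}

We now specialize to the system of \cite{Li}. There $m=c=1$, $\by=y$, $\bz=z$ and
$\bu(t)=(u(t),u(t-\delta))$. The forward state enters through
\[
\Big(x(t),\ x(t-\delta),\ \int_{-\delta}^0\exp(a\theta)x(t+\theta)d\theta\Big),\qquad a\in\R,
\]
with a continuous initial path, and $h$ is a function of this triple at time $T$. The coefficients
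are deterministic and $C^2$, and $b,\sigma$ do not contain $(y,z)$. The hypotheses are that
$\partial F$, $\partial^2F$ and $\partial^2h$ are bounded, that $|F(t,0,\bu)|\le L(1+|\bu|)$, and
that $\sup|u|$ has all moments for admissible $u$. These imply Assumption D. The first equation in
\eqref{adj} becomes $d\Gamma=\Gamma(f_y\,dt+f_z\,dW)$, so $\Gamma>0$.

\begin{corollary}\label{corLi}
In the setting of \cite{Li}, let $u^*$ be optimal. Let $\Delta b$ and $\Delta\sigma$ be the changes
in $b$ and $\sigma$ when $\bu^*(t)$ is replaced by $(u,u')$. Define
\begin{align*}
\cH_0(t,u,u')={}&\ip{p}{\Delta b}+\ip{q}{\Delta\sigma}+\tfrac12\ip{P\Delta\sigma}{\Delta\sigma}\\
&+\Gamma\big\{f(t,\bx^*,y^*,z^*+\pi\Delta\sigma,u,u')-f(t)-\ip{f_z(t)}{\pi\Delta\sigma}\big\}.
\end{align*}
Then $\E\int_0^T\cH_0(t,v(t),v(t-\delta))\,dt\ge0$ for every $v\in\cU$. Also, for every $u\in U$,
\begin{equation}\label{two}
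\cH_0(t,u,u^*(t-\delta))+1_{[0,T-\delta]}(t)\,\E_t\cH_0(t+\delta,u^*(t+\delta),u)\ge0
\qquad\text{a.e., a.s.}
\end{equation}
\end{corollary}

\begin{proof}
Here $\gamma=\Delta\sigma$ and $\eta=\iota(\pi\Delta\sigma)$. The terms with $j\ge2$ in \eqref{sum}
vanish. Apply Theorem \ref{main} and Corollary \ref{point}.
\end{proof}

\begin{remark}
Replacing $f_{zz}$ by $c_f=\|f_{zz}\|_\infty$ can only increase $\cH_0$. Indeed, put
\[
P^\sharp(t)=P(t)+c_f\Gamma(t)\pi(t)^\top\pi(t)+\E_t\int_t^T\Gamma\,(Z^t)^\top(c_fI-f_{zz})Z^t\,ds .
\]
The last term is positive semidefinite. So Taylor's formula in $z$ gives
\begin{align*}
\cH_0\le{}&\ip{p}{\Delta b}+\ip{q}{\Delta\sigma}+\tfrac12\ip{P^\sharp\Delta\sigma}{\Delta\sigma}\\
&+\Gamma\big\{f(t,\bx^*,y^*,z^*+\pi\Delta\sigma,u,u')-f(t,\bx^*,y^*,z^*+\pi\Delta\sigma,\bu^*)\big\}.
\end{align*}
The right side has the form of the Hamiltonian increment in \cite[Theorem 7.1]{Li}, which results
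from the same replacement. There the role of $P^\sharp$ is played by a process $\mathcal P$ built
from backward Volterra equations. We do not identify the two formulas term by term. In the next two
examples both can be computed directly.
\end{remark}

In the examples $n=d=1$, $U=\{0,1\}$, all initial data vanish, and $u^*\equiv0$.

\begin{example}[The exact Hamiltonian]\label{ex1}
Let $b=0$, $\sigma=u(t)$, $f=\cos z-1$ and $y(T)=x(T)$. In \cite{Li} one finds $q=0$ and
$\mathcal P=\|f_{zz}\|_\infty=1$. The condition there reads $u^2/2\ge0$, so $u^*$ satisfies it. In
our notation $\Gamma=\pi=1$, $q=0$, $Z^t=0$ and $P=0$. Condition \eqref{two} reads
$\cos u-1\ge0$, which fails at $u=1$. Indeed, $J(1)=T(\cos1-1)<0=J(0)$.
\end{example}

\begin{example}[The integral form]\label{ex2}
Let $b=\sigma=h=0$, $T=2\delta$ and $f=u(t)-3u(t)u(t-\delta)$. Both \eqref{two} and the condition
of \cite{Li} read $u\ge0$, so they hold. For $v\equiv1$, the integral in \eqref{MP} equals
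$-\delta$. Thus \eqref{MP} rejects $u^*$. This difference between the two forms is known in
deterministic control \cite{BV}.
\end{example}

\begin{example}[The echo sum cannot be truncated]\label{ex3}
Fix $N\ge1$ and $T=(N+1)\delta$. Let $g(z)=\sqrt{1+z^2}-1$ and $0<a\le1$. Let $\chi=-g(a^N)$ on
$[0,\delta)$, $\chi=g(1)$ on $[N\delta,T]$, and $\chi=0$ elsewhere. Consider
\begin{gather*}
dx=\big(u(t)+az^1(t-\delta)\big)dW,\qquad dy^1=z^1dW,\qquad y^1(T)=x(T),\\
dy^2=-\chi(t)g(z^1(t))\,dt+z^2dW,\qquad y^2(T)=0,\qquad J=y^2(0).
\end{gather*}
The constant $L$ can be chosen independently of $a$, and $\kappa=a$. So Corollary \ref{point}
applies for small $a$.

We have $y^1=x$, hence $z^1(t)=\sum_{0\le j\le t/\delta}a^ju(t-j\delta)$. In particular
$z^1(t+N\delta)\ge a^Nu(t)$ for $t\in[0,\delta)$. Therefore
\[
J(u)=\E\int_0^\delta\big\{g(1)g(z^1(t+N\delta))-g(a^N)g(u(t))\big\}dt\ge0,
\]
and $u^*\equiv0$ is optimal.

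At $u^*$ we have $\Gamma=(0,1)^\top$, $p=q=P=0$ and $\pi=(1,0)^\top$. For $u=1$ and $t<\delta$ we
get $\gamma_j=a^j$, and the $j$th term of \eqref{sum} is $\chi(s_j)g(a^j)$. The full sum is zero.
Every partial sum that stops before $j=N$ equals $-g(1)g(a^N)<0$. Hence \eqref{sum} becomes false
if it is cut off after any fixed number of terms, such as the two that suffice in \eqref{two}.
\end{example}

\end{document}
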